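\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{What Does It Cost to Find a Certificate?}\\[2mm]
\large\textbf{A Linear Program and Sharp Limits for Exact Model Choice}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
To prove which of $K$ selective classifiers is best on a pool of $n$ rows,
one reads labels until the rest cannot matter. \citet{kuboyama2026} showed
that a covering linear program gives the smallest sufficient number in
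hindsight, within $K-1$ labels. We show that the same program, with each
gain replaced by its mean, gives the cost of finding a sufficient set
without hindsight. Let the labels be independent, with known probabilities
bounded away from 0 and 1. For fixed $K$, fixed confidence and arbitrary
predictions and ranks, no adaptive policy beats the program by more than
$O(\sqrt n)$ labels, and an explicit policy comes within $O(\sqrt n)$ of it.
No benchmark has a smaller order of error. For identical predictions,
independent uniform orders and iid errors, we then determine both costs
to second order for every $K$. The minimum certificate has size
$(1-1/K)n$ minus an explicit term of order $n^{3/4}$, which answers an open
question. The best policy leaves an explicit number of labels unread, of
order $n^{1/2+1/(2K)}$.
\end{abstract}

\section{Introduction}
How many labels must an evaluator read before the choice of model is
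settled? We consider $K$ frozen classifiers on a fixed pool, compared by the
area under the generalized risk--coverage curve (AUGRC;
\citealp{traub2024}). Call a set of revealed labels a certificate when no
values of the other labels could change the winner. A person who already
knows the label vector $y$ can exhibit a certificate of minimum size $C(y)$.
The evaluator has to search for one.

\citet{kuboyama2026} computes $C(y)$ within $K-1$ labels by a covering
linear program (LP). That paper also studies identical predictions with
independent uniform confidence orders and iid errors. There
$C(y)/n\to1/2$ for $K=2$, while every exact policy reads $n-o(n)$ labels for
fixed $K$. The hindsight program can therefore miss the evaluator's cost by
half of the pool. The paper leaves the certificate limit for $K>2$ open and
notes that it has no general acquisition bound for fitted data.

We obtain such a bound by changing one ingredient of the program. The
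winner has a slack against each rival, and every row left unread uses up
part of it. The hindsight program charges a row its realized gain. We keep
the realized slack and charge the row its \emph{mean} gain.

Our contributions are:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item \textbf{The cost of searching is computable.} For any predictions and
ranks, and independent labels with known probabilities, the mean-gain
program gives the optimal adaptive cost up to a square-root error
(Theorem~\ref{thm:main}). The $K-1$ bound for certificates is the special
case in which no label is uncertain. The order of the error is optimal for
fixed $K$ (Proposition~\ref{prop:sharp}).
\item \textbf{Certificates need a fraction $1-1/K$.} Under independent
orders we find $C(y)$ up to $O_P(\sqrt n)$ for every fixed $K$
(Theorem~\ref{thm:cert}). The fraction tends to one when $K$ grows
subexponentially (Proposition~\ref{prop:growing}).
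\item \textbf{The best policy saves order $n^{1/2+1/(2K)}$ labels.} In the
same model we replace the earlier $o(n)$ by a formula, with its limit law
and its mean (Theorem~\ref{thm:acq}).
\end{enumerate}

Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:lp} proves
the finite-pool theorem, and Section~\ref{sec:random} derives the limits.
Section~\ref{sec:use} draws two consequences for planning an evaluation.

\section{Setting}
\label{sec:setting}
Row $i\in[n]$ has a label $y_i\in\{0,1\}$. There are $K\ge2$ candidates, and
$d=K-1$ denotes the number of rivals. Candidate $j$ predicts $\hat y_{ji}$
and orders the rows by confidence. If row $i$ lies in a tie block at the
zero-based positions $[e,e')$, its weight is $w_{ji}=2n-e-e'$. The AUGRC of
candidate $j$ is $r_j(y)/(2n^2)$, where
\[
 r_j(y)=\sum_iw_{ji}\one\{\hat y_{ji}\ne y_i\}=c_j+\sum_ia_{ji}y_i .
\]
The winner is the minimizer of $r_j(y)$ with the smallest index.
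Theorem~\ref{thm:main} uses only that the $c_j$ and $a_{ji}$ are integers.

\paragraph{Gains and slacks.}
Put $b_{jki}=a_{ji}-a_{ki}$ and
\[
 g_{jki}=b_{jki}y_i-\min(0,b_{jki})\ge0,\qquad
 s_{jk}(y)=r_j(y)-r_k(y)-\one\{j<k\}.
\]
If the labels in a set $U$ may be changed freely, the least possible value
of $r_j-r_k$ is $r_j(y)-r_k(y)-\sum_{i\in U}g_{jki}$. The rows outside $U$
thus certify $k$ if and only if
\begin{equation}
 \sum_{i\in U}g_{jki}\le s_{jk}(y)\qquad(j\ne k).\label{eq:stop}
\end{equation}
This is the stopping test of \citet[Theorem~1]{kuboyama2026}, written in
terms of the unread rows.

\paragraph{Policies and labels.}
An \emph{exact policy} $\pi$ reads rows adaptively, possibly at random, and
stops only when it holds a certificate. It reads $N_\pi$ labels. We assume
that the labels are independent, with $\Pr(y_i=1)=p_i$, and that policies may
use $p$. For some $\delta\in(0,1/2]$, there are $m$ \emph{uncertain} rows
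with $p_i\in[\delta,1-\delta]$, and the other rows have $p_i\in\{0,1\}$.
Every $p$ has this form for some $m$ and $\delta$. The probabilities play no
part in the definition of a certificate: a row with $p_i=1$ counts only
after it has been read.

\section{Finding a certificate from partial labels}
\label{sec:lp}
\subsection{The mean-gain program}
Let $\bar g_{jki}=\E g_{jki}=p_i[b_{jki}]_++(1-p_i)[-b_{jki}]_+$. For a
vector $x$ indexed by rows, write $x(P)=\sum_{i\in P}x_i$ and
$|x|=\sum_ix_i$. For $s=(s_j)_{j\ne k}\ge0$ define
\begin{equation}
 f_k(s)=\max\Big\{|x|:\ x\in[0,1]^n,\ \
 \sum_i\bar g_{jki}x_i\le s_j\ \ (j\ne k)\Big\}.\label{eq:lp}
\end{equation}
Here $x_i=1$ means that row $i$ stays unread. The function $f_k$ is
nondecreasing, and $f_k(cs)\le cf_k(s)$ for $c\ge1$. With $k$ the winner
under $y$, put
\[
 V(y)=f_k\big((s_{jk}(y))_{j\ne k}\big),\qquad z_p(y)=n-V(y).
\]

\begin{theorem}[Optimal acquisition]
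\label{thm:main}
Fix any pool, let $t\ge1$, and put $\Lambda=\sqrt{mt/\delta}$.
\begin{enumerate}
\item[(a)] Every exact policy $\pi$ satisfies, with probability at least
$1-Ke^{-t}$,
\[
 N_\pi\ge z_p(y)-5K\Lambda .
\]
\item[(b)] There is a deterministic exact policy whose cost $N_*$ satisfies,
with probability at least $1-K^2e^{-t}$,
\[
 N_*\le z_p(y)+K-1+128K^2\Lambda .
\]
It solves $O(K^2n)$ LPs, each with at most $n$ variables in $[0,1]$ and at
most $K$ further constraints.
\end{enumerate}
\end{theorem}

When $m=0$, mean and realized gains coincide and the best policy reads
$C(y)$ labels. The theorem then says $z_p(y)\le C(y)\le z_p(y)+K-1$, which
is the bound of \citet[Theorem~2]{kuboyama2026}. In general, the error does
not depend on the sizes of the coefficients, on the conditioning of the LP,
or on any margin between the candidates. Since all costs lie in $[0,n]$,
the choice $t=\log n$ gives, for $n\ge3$,
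\begin{equation}
 \inf_\pi\E N_\pi=\E z_p(y)+O\Big(K^2+K^2\sqrt{(m\log n)/\delta}\Big).
 \label{eq:mean}
\end{equation}

The main difficulty lies in (b). The program depends on the winner and its
slacks, and the policy knows neither. It must learn them while reading few
of the rows that the unknown optimal solution leaves unread. The proof
occupies the rest of this subsection and the next three.

\paragraph{Rounding.}
A vertex of a program of the form \eqref{eq:lp} has at most $d$ fractional
coordinates. As in the hindsight theorem, setting them to zero preserves
feasibility and loses at most $d$.

\paragraph{Few uncertain rows.}
Suppose that $m\delta<t$, so $m\le\Lambda$. Deleting the uncertain rows from
a set satisfying \eqref{eq:stop} gives a feasible point of \eqref{eq:lp}.
Thus $n-N_\pi\le V(y)+m$, which proves (a). For (b), read the uncertain rows.
This determines $y$ almost surely. The program restricted to the other rows
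has value at least $V(y)-m$. Round an optimal vertex, leave its rows unread
and read the rest. In the null event that no certificate results, read
everything.

From now on we assume $t\le m\delta$. In particular, $\Lambda\ge1$.

\subsection{Fluctuations of the unread labels}
Let $\sigma_{jki}=|b_{jki}|\sqrt{p_i(1-p_i)}$ and
$\sigma_{jk}(U)=\max_{i\in U}\sigma_{jki}$, with
$\sigma_{jk}(\varnothing)=0$. Put $\xi_i=(y_i-p_i)/\sqrt{p_i(1-p_i)}$ on
uncertain rows and $\xi_i=0$ elsewhere. Directly from the definitions,
\begin{equation}
 \begin{gathered}
 g_{jki}-\bar g_{jki}=b_{jki}(y_i-p_i)=\sgn(b_{jki})\,\sigma_{jki}\,\xi_i,\\
 |\xi_i|\le\delta^{-1/2},\qquad \bar g_{jki}\ge\sqrt\delta\,\sigma_{jki}.
 \end{gathered}\label{eq:basic}
\end{equation}

\begin{lemma}[Fluctuations along an adaptive order]
\label{lem:max}
Let an adaptive rule read all rows, and let $O_\tau$ be the first $\tau$
rows read. Put $T=16\sqrt{mt}$. Each of the following holds with probability
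at least $1-e^{-t}$.
\begin{enumerate}
\item[(i)] For a fixed $\alpha\in[-1,1]^n$, we have
$|\sum_{i\in O_\tau}\alpha_i\xi_i|\le4\sqrt{mt}$ for all $\tau$.
\item[(ii)] For a fixed pair $j,k$, all the sets $U=[n]\setminus O_\tau$
satisfy $|\sum_{i\in U}b_{jki}(y_i-p_i)|\le T\sigma_{jk}(U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\alpha$ vanishes outside the uncertain rows. The sums
$M_\tau=\sum_{i\in O_\tau}\alpha_i\xi_i$ form a martingale, and $M_n$ is a
sum of independent terms. Take $\lambda=\sqrt{t/m}\le\sqrt\delta$. Since
$e^x\le1+x+x^2$ on $[-1,1]$, we have
$\E\cosh(\lambda M_n)\le e^{\lambda^2\|\alpha\|_2^2}$. Doob's inequality for
the nonnegative submartingale $\cosh(\lambda M_\tau)-1$ gives
\begin{equation}
 \Pr\Big(\max_\tau|M_\tau|>4\sqrt{mt}\Big)
 \le\frac{e^{t\|\alpha\|_2^2/m}-1}{\cosh(4t)-1}
 \le3e^{-4t}\big(e^{t\|\alpha\|_2^2/m}-1\big).\label{eq:doob}
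\end{equation}
As $\|\alpha\|_2^2\le m$, this proves (i).

For (ii), apply \eqref{eq:doob} for every integer $\nu$ to
\[
 \alpha^\nu_i=\sgn(b_{jki})\,2^{-\nu}\sigma_{jki}\one\{\sigma_{jki}\le2^\nu\}.
\]
A geometric series gives $\sum_\nu\|\alpha^\nu\|_2^2\le4m/3$. Because
$e^x-1$ is superadditive on $[0,\infty)$, the failure probabilities sum to at
most $3e^{-4t}e^{4t/3}\le e^{-t}$. Suppose that no failure occurs. The claim
is trivial if $\sigma_{jk}(U)=0$. Otherwise choose $\nu$ with
$2^{\nu-1}<\sigma_{jk}(U)\le2^\nu$. The sum over $U$ equals
$2^\nu(M^\nu_n-M^\nu_\tau)$, whose absolute value is at most
$2\sigma_{jk}(U)\cdot8\sqrt{mt}$.
\end{proof}

\subsection{A bound for every policy}
The set that a policy leaves unread need not be feasible for \eqref{eq:lp}.
It becomes feasible after a few of its most variable rows are removed.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Condition on the policy's random seed and on its history when it stops.
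This fixes the unread set $U$ and the winner $k$. The labels in $U$ are
still independent with their original laws.

Fix $j\ne k$ and suppress the indices $j,k$. List the rows of $U$ with
$\sigma_i>0$ by nonincreasing $\sigma_i$. Let $R_j$ consist of the first
$\lceil4\Lambda\rceil$ of them, or of all of them if there are fewer. By
Lemma~\ref{lem:max}(i) and \eqref{eq:basic}, with probability at least
$1-e^{-t}$ every prefix $Q$ of the list satisfies
\[
 \sum_{i\in Q}\frac{g_i}{\sigma_i}\ge
 \sum_{i\in Q}\frac{\bar g_i}{\sigma_i}-4\sqrt{mt}.
\]
If $Q\not\subseteq R_j$, then $R_j\subset Q$ and
$\sum_{i\in R_j}\bar g_i/\sigma_i\ge4\Lambda\sqrt\delta=4\sqrt{mt}$. Hence
\[
 \sum_{i\in Q}\frac{g_i-\bar g_i\one\{i\notin R_j\}}{\sigma_i}\ge0 .
\]
This also holds if $Q\subseteq R_j$, because gains are nonnegative. We now
sum by parts against the nonincreasing sequence $\sigma_i$, and add the rows
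with $\sigma_i=0$, on which $g_i=\bar g_i$. The result is
\[
 \sum_{i\in U\setminus R_j}\bar g_{jki}\le\sum_{i\in U}g_{jki}\le s_{jk}(y).
\]
With probability at least $1-de^{-t}$ this holds for every $j\ne k$. The
indicator of $U\setminus\bigcup_jR_j$ is then feasible for \eqref{eq:lp}, so
$|U|\le V(y)+d\lceil4\Lambda\rceil\le V(y)+5K\Lambda$.
\end{proof}

\subsection{A policy that meets the bound}
Throughout, $U$ is the current unread set, and $\hat r_j$ is $r_j$ with each
unread $y_i$ replaced by $p_i$. Put $\mu=4T/\sqrt\delta=64\Lambda$.

\paragraph{Stage 1: identify the winner.}
Start with $A=[K]$. At each step let
$\sigma_A=\max_{j,l\in A}\sigma_{jl}(U)$. If $\hat r_j-\hat r_l>T\sigma_A$
for some $j,l\in A$, delete $j$ from $A$. Otherwise, if $\sigma_A>0$, read a
row attaining that maximum. When neither step applies, set $\hat k=\min A$
and let $U_1$ be the unread set.

\paragraph{Stage 2: refine the slacks.}
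Let $G$ be the matrix $(\bar g_{j\hat ki})_{j\ne\hat k,\,i\in U_1}$, and let
$f$ be the value function \eqref{eq:lp} for $\hat k$ with variables only in
$U_1$. For $j\ne\hat k$ put
\[
 \hat s_j=\hat r_j-\hat r_{\hat k}-\one\{j<\hat k\},\qquad
 \rho_j=T\sigma_{j\hat k}(U).
\]
Let $[s_j^-,s_j^+]$ be the intersection of $[0,\infty)$ with all the
intervals $[\hat s_j-\rho_j,\hat s_j+\rho_j]$ obtained so far in this stage,
including the current one. Define the polytope of plausible solutions
\[
 X=\{x\in[0,1]^{U_1}:\ Gx\le s^+,\ |x|\ge f(s^-)\}.
\]
For each $j\ne\hat k$, list $U_1$ by nonincreasing $\sigma_{j\hat ki}$ and
keep a prefix $P_j$ of this list, initially empty. While some $j$ has
\begin{equation}
 P_j\ne U_1\qquad\text{and}\qquad\max_{x\in X}x(P_j)<d\mu,\label{eq:extend}
\end{equation}
add the next row to $P_j$, read it if it is unread, and update $X$.

\paragraph{Stage 3: commit.}
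Find an optimal vertex of
\begin{equation}
 \max\{|x|:\ x\in[0,1]^{U_1},\ x_i=0\ (i\notin U),\ Gx\le s^--2\rho\},
 \label{eq:commit}
\end{equation}
and read every unread row with $x_i<1$. Stop if the labels read form a
certificate. If they do not, if \eqref{eq:commit} is infeasible, or if an
interval became empty in Stage~2, read all remaining rows.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The policy is exact by construction. Stage~2 makes at most $dn$ extensions,
and each test of \eqref{eq:extend} over all rivals takes at most $K$ LPs.
Continue the reading order arbitrarily after the policy stops. With
probability at least $1-K^2e^{-t}$, Lemma~\ref{lem:max}(ii) holds for all
pairs. We work on this event, so at all times
\begin{equation}
 |(r_j-r_l)-(\hat r_j-\hat r_l)|\le T\sigma_{jl}(U).\label{eq:good}
\end{equation}
Let $k$ be the winner, $s=(s_{jk}(y))_{j\ne k}$ its slack vector, and $x^*$
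an optimal solution for $f_k(s)=V(y)$.

\emph{Stage 1 finds the winner.} By \eqref{eq:good}, a deleted candidate has
a strictly larger risk than some other candidate, so $k$ stays in $A$. At the
end $\sigma_A=0$ and no deletion applies. All members of $A$ then have the
same risk, and $\hat k=k$ by the tie rule.

\emph{Stage 1 wastes few rows.} Consider the moment when a row $i$ is read.
Some $j,l\in A$ have $\sigma_{jli}=\sigma_A>0$. Since
$\sigma_{jli}\le\sigma_{jki}+\sigma_{lki}$, one of them, say $j$, has
$\sigma_{jki}\ge\sigma_A/2$. In particular $j\ne k$, and we charge row $i$ to
$j$. No deletion applies at this moment, so \eqref{eq:good} gives
$s_j\le r_j-r_k\le2T\sigma_A$. By \eqref{eq:basic},
\[
 \bar g_{jki}\ge\tfrac12\sqrt\delta\,\sigma_A\ge s_j/\mu,
 \qquad\text{and}\qquad\bar g_{jki}>0 .
\]
Constraint $j$ therefore allows $x^*$ a mass of at most $\mu$ on the rows
charged to $j$, and no mass if $s_j=0$. Restricting $x^*$ to $U_1$ gives
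\begin{equation}
 f(s)\ge V(y)-d\mu.\label{eq:stage1}
\end{equation}

\emph{Stage 2 wastes few rows.} By \eqref{eq:good}, $s^-\le s\le s^+$
throughout. Thus $X$ always contains a fixed optimal solution $x^\circ$ for
$f(s)$. The intervals are nested, so $X$ can only shrink. From here on
$X,s^\pm,\rho$ and $P_j$ have their values at the end of Stage~2, and
$P=\bigcup_jP_j$. Every $x\in X$ belonged to the polytope used at the last
extension of $P_j$, if there was one. By \eqref{eq:extend},
\begin{equation}
 x(P_j)\le d\mu+1,\qquad x(P)\le B:=d(d\mu+1)\qquad(x\in X).\label{eq:mass}
\end{equation}
We claim that the policy leaves at least $f(s)-2B-d$ rows unread. If some
$P_j$ equals $U_1$, then $f(s)=x^\circ(P)\le B$ and the claim is trivial.
Assume that no $P_j$ equals $U_1$.

\emph{The remaining uncertainty is cheap.} Since \eqref{eq:extend} fails for
every $j$, there are $x^j\in X$ with $x^j(P_j)\ge d\mu$. Their average
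$\bar x$ lies in $X$ and has $\bar x(P_j)\ge\mu$ for all $j$ at once. Let
$x'$ be $\bar x$ with its coordinates in $P$ set to zero. Every row of $P_j$
precedes every unread row in list $j$, so it has
$\bar g_{jki}\ge\sqrt\delta\,\rho_j/T=4\rho_j/\mu$. Using
$s^+\le s^-+2\rho$ and \eqref{eq:mass}, we obtain
\begin{equation}
 Gx'\le s^+-4\rho\le s^--2\rho,\qquad |x'|\ge f(s^-)-B.\label{eq:xprime}
\end{equation}
In particular, $x'$ is feasible for \eqref{eq:commit}. Also
$Gx^\circ\le s^-+2\rho$, so the midpoint of $x'$ and $x^\circ$ is feasible
for $f(s^-)$. Hence
\[
 |x'|+f(s)\le2f(s^-)\le2|x'|+2B,
\]
that is, $|x'|\ge f(s)-2B$. After rounding, Stage~3 leaves an unread set
$U_3$ with $|U_3|\ge f(s)-2B-d$.

\emph{The policy stops.} By Lemma~\ref{lem:max}(ii) for $U_3$, and since
$T\sigma_{jk}(U_3)\le\rho_j$,
\[
 \sum_{i\in U_3}g_{jki}\le\sum_{i\in U_3}\bar g_{jki}+\rho_j
 \le s_j^--\rho_j\le s_j\qquad(j\ne k).
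\]
This is \eqref{eq:stop}, and the claim follows. Together with
\eqref{eq:stage1} it gives $N_*\le z_p(y)+d+d\mu+2B$. Finally,
$d\mu+2B\le(128d^2+66d)\Lambda\le128K^2\Lambda$.
\end{proof}

\subsection{The square-root error is necessary}
A different benchmark cannot improve the dependence on $m$ or on $\delta$.

\begin{proposition}[No sharper benchmark]
\label{prop:sharp}
Let $\delta=\delta(m)\le1/2$ with $\delta m\to\infty$, and let
$E=o(\sqrt{m/\delta})$. For all large $m$ there is a two-candidate AUGRC pool
with $m$ uncertain rows and $n\le2m$ on which no function $z(y)$ satisfies
both $\Pr(N_\pi<z(y)-E)\le1/20$ for every exact policy and
$\Pr(N_\pi>z(y)+E)\le1/20$ for some exact policy.
\end{proposition}
\begin{proof}
Put $h=\lfloor\delta m/4\rfloor$ and $n=2(m-h)$. Give $m$ rows $p_i=\delta$
and the others $p_i=1$. Candidate~1 always predicts 1, candidate~2 always
predicts 0, and both have constant confidence. Candidate~1 wins if and only
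if at least $n/2=n-m+h$ labels equal 1. This has probability tending to one,
and a certificate must then show that many ones.

Extend any policy until it has read all rows. Let $\tau$ count the uncertain
rows read up to and including the $h$th one with label 1. On $\{\tau\le m\}$,
its law is that of a sum of $h$ independent geometric variables, whatever the
policy. The sum has mean $h/\delta$ and standard deviation
$\sqrt{h(1-\delta)}/\delta\asymp\sqrt{m/\delta}$. It is asymptotically normal
by the Berry--Esseen theorem, since the standardized third absolute moments
are bounded for $\delta\le1/2$. A policy that certifies candidate~1 and omits
$c$ rows with $p_i=1$ must read at least $\tau+c$ uncertain rows. With
$n_1=n-m+h/\delta$, every exact policy thus has
$\Pr(N_\pi\le n_1+2E)\le1/2+o(1)$.

Now take two policies that read the rows with $p_i=1$ and then scan the
uncertain rows from opposite ends. Their events $\{\tau\le h/\delta\}$
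depend on disjoint rows, and each has probability $1/2+o(1)$. So the smaller
of their costs is at most $n_1$ with probability at least $3/4-o(1)$. If $z$
existed, some policy would have
$\Pr(N_\pi\le n_1+2E)\ge3/4-3/20-o(1)$, a contradiction.
\end{proof}

\section{What independent confidence orders require}
\label{sec:random}
In this section the candidates predict identically, and their confidence
orders are independent uniform permutations. The losses are iid
Bernoulli$(q)$, independent of the orders, with $q\in(0,1)$ fixed. Put
$v=q(1-q)$. Policies may use the orders and $q$. Except in
Proposition~\ref{prop:growing}, $K$ is fixed, and constants may depend on $K$
and $q$.

Reading a label is equivalent to reading its loss, so we let $y_i$ denote
the loss. We divide all weights, gains and slacks by $2n$, which changes
neither \eqref{eq:stop} nor $V(y)$. With $u_{ji}=w_{ji}/(2n)$,
\[
 g_{jki}=y_i[u_{ji}-u_{ki}]_++(1-y_i)[u_{ki}-u_{ji}]_+ .
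\]
For the winner $k$, let $\Delta_j=\sum_i(u_{ji}-u_{ki})y_i$. This is $n$
times the AUGRC gap to rival $j$, and the slack lies in
$[\Delta_j-1/(2n),\Delta_j]$. Finally, let $Z_{(1)}<\dots<Z_{(K)}$ be the
order statistics of $K$ independent standard normal variables, and put
$D_j=Z_{(j+1)}-Z_{(1)}$ for $1\le j\le d$.

\subsection{Rank statistics at small scales}
We need to count rows in regions that shrink with $n$. Write
$u_i=(u_{1i},\dots,u_{Ki})$. Let $\omega$ be uniform on $[0,1]^K$, and let
$Y$ be an independent Bernoulli$(q)$ variable.

\begin{lemma}[Rank statistics]
\label{lem:rank}
Let $\varphi\ge0$ be a function on $[0,1]^K\times\{0,1\}$, possibly
depending on $n$. Suppose that $\varphi(\cdot,0)$ and $\varphi(\cdot,1)$ are
sums of $O(1)$ terms $\psi\one_Q$, where $Q$ is convex and $\psi$ has supremum
norm and Lipschitz constant $O(1)$. Then $S=\sum_i\varphi(u_i,y_i)$ satisfies
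\[
 \E S=n\,\E\varphi(\omega,Y)+O(1),\qquad
 \Var S\le2^K\|\varphi\|_\infty\,\E S .
\]
Moreover, the gaps $(\Delta_j)_{j\ne k}$, sorted and divided by
$\sqrt{nv/12}$, converge in law to $(D_1,\dots,D_d)$, and
$\E\max_j\Delta_j^2=O(n)$.
\end{lemma}
\begin{proof}
Each $u_i$ is uniform on the centers of the $n^K$ grid cells of side $1/n$.
The boundary of a convex set meets $O(n^{K-1})$ cells, and on every other
cell $\psi\one_Q$ varies by $O(1/n)$. This gives the mean.

Write $\varphi_i=\varphi(u_i,y_i)$. The pair $(u_1,u_2)$ is uniform on the
pairs of centers that differ in every coordinate. Since $\varphi\ge0$, we get
$\E\varphi_1\varphi_2\le(n/(n-1))^K(\E\varphi_1)^2$. The inequality
$(1+x)^K-1\le(2^K-1)x$ on $[0,1]$ now gives
\[
 \Var S\le n\,\E\varphi_1^2+(2^K-1)\,n\,(\E\varphi_1)^2
 \le2^Kn\,\E\varphi_1^2\le2^K\|\varphi\|_\infty\,\E S .
\]

Up to a term common to all candidates, $\sum_iu_{ji}y_i$ equals
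$\sum_i(u_{ji}-\frac12)(y_i-q)$. Given the orders, these $K$ sums form a sum
of independent, bounded, centered vectors. Each coordinate has variance at
most $n$, which gives the moment bound. By the first part, applied to
products of two coordinates, the conditional covariance matrix is
$nv(I/12+o_P(1))$. The Lindeberg central limit theorem gives the limit law.
\end{proof}

Every $D_j$ is positive almost surely. So for each $\eta>0$ there is a
compact subset of $(0,\infty)^d$ that contains $(\Delta_j/\sqrt n)_{j\ne k}$
with probability at least $1-\eta$ for large $n$.

\subsection{Minimum certificates for any number of candidates}
\begin{theorem}[Certificate size]
\label{thm:cert}
For every fixed $K\ge2$,
\[
 C(y)=\Big(1-\frac1K\Big)n-\sum_{j\ne k}\sqrt{\frac{2n\Delta_j}{K-1}}
 +O_P(\sqrt n).
\]
In particular, $C(y)/n\to1-1/K$ in probability, and
$n^{-3/4}\big((1-1/K)n-C(y)\big)$ converges in law to
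$(v/3)^{1/4}d^{-1/2}\sum_j\sqrt{D_j}$.
\end{theorem}
A row has no gain against any rival if it is an error that the winner
weights most, or a correct row that the winner weights least. These rows
make up a fraction $1/K$. The slack is then spent on rows with exactly one
small gain.

\begin{proof}
\emph{Rows with small gains.} Fix a candidate $k$ and a constant $L>1$. Let
$n_0$ count the rows whose gains $g_{jki}$ all vanish. Let $n_2$ count those
with at least two gains in $(0,Ln^{-1/4}]$. Lemma~\ref{lem:rank} gives
\begin{equation}
 n_0=n/K+O_P(\sqrt n),\qquad n_2=O_P(\sqrt n).\label{eq:n02}
\end{equation}
Let $H_j(x)$ count the rows whose only positive gain is $g_{jki}$ and for
which $g_{jki}\le x$. Let $S_j(x)$ be the sum of these gains. In the
continuous model, given either value of $Y$, such a gain has density
\[
 \int_0^{1-z}u^{K-2}\,du=(1-z)^d/d
\]
at $z\in(0,1)$. For $x=O(n^{-1/4})$, Lemma~\ref{lem:rank} therefore gives
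\begin{align*}
 \E H_j(x)&=nx/d+O(\sqrt n),&\Var H_j(x)&=O(n^{3/4}),\\
 \E S_j(x)&=nx^2/(2d)+O(n^{1/4}),&\Var S_j(x)&=O(n^{1/4}).
\end{align*}
Cover $[0,Ln^{-1/4}]$ by a grid of mesh $n^{-1/2}$, which has $O(n^{1/4})$
points. By Chebyshev's inequality, a deviation of $c\sqrt n$ in $H_j$ or of
$cn^{1/4}$ in $S_j$ has probability $O(c^{-2}n^{-1/4})$ at each point. A
union bound and monotonicity in $x$ give, uniformly in $x\le Ln^{-1/4}$,
\begin{equation}
 H_j(x)=\frac{nx}d+O_P(\sqrt n),\qquad
 S_j(x)=\frac{nx^2}{2d}+O_P(n^{1/4}).\label{eq:uniform}
\end{equation}
These estimates hold for each of the $K$ candidates, and so for the winner.

Let $k$ now be the winner and put $x_j=\sqrt{2d\Delta_j/n}$. Given $\eta>0$,
choose $L$ and then $c$ so that the following has probability at least
$1-\eta$ for large $n$: every $n^{1/4}x_j$ lies in $[1/L,L]$, and
\eqref{eq:n02} and \eqref{eq:uniform} hold with error constant $c$. We work
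on this event.

\emph{A large unread set.} Put $x_j'=x_j-2cLd\,n^{-1/2}$. By
\eqref{eq:uniform}, $S_j(x_j')\le\Delta_j-cn^{1/4}+O(1)$, which is below the
slack for large $n$. The rows counted by $n_0$ and by the $H_j(x_j')$ are
distinct, and together they satisfy \eqref{eq:stop}. Their number is
$n/K+\sum_jnx_j/d+O(\sqrt n)$.

\emph{No larger one.} Let $U$ satisfy \eqref{eq:stop} and put
$\beta_i=\sum_{j\ne k}g_{jki}/x_j$. Summing $1\le\beta_i+[1-\beta_i]_+$ over
$U$ gives
\[
 |U|\le\sum_{j\ne k}\frac{\Delta_j}{x_j}+\sum_{i=1}^n[1-\beta_i]_+
 \le n_0+n_2+\sum_{j\ne k}\Big(H_j(x_j)+\frac{\Delta_j-S_j(x_j)}{x_j}\Big).
\]
By \eqref{eq:n02} and \eqref{eq:uniform}, the right side is again
$n/K+\sum_jnx_j/d+O(\sqrt n)$. Since $nx_j/d=\sqrt{2n\Delta_j/d}$, the
expansion follows. Lemma~\ref{lem:rank} gives the limit law.
\end{proof}

The theorem predicts slow convergence, at rate $n^{-1/4}$. The two-candidate
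simulations of \citet{kuboyama2026} report mean fractions $.37$ at $n=50$ and
$.46$ at $n=5706$. From these rounded figures, the shortfalls from $1/2$ have
ratio $3.25$, while $(5706/50)^{1/4}\approx3.27$.

\begin{proposition}[Many candidates]
\label{prop:growing}
If $K\to\infty$ and $\log K=o(n)$, then $C(y)/n\to1$ in probability. The same
then holds for $N_\pi/n$, uniformly over exact policies.
\end{proposition}
\begin{proof}
Given the orders, each $\sum_iu_{ji}y_i$ has mean $qn/2$. Hoeffding's
inequality and a union bound give $\max_j\Delta_j=o_P(n)$. Fix an integer
$J\ge2$ and $x>0$. For each candidate $k$ choose $J-1$ rivals in advance, and
let $H_k$ count the rows whose gains against all of them are at most $x$.
Lemma~\ref{lem:rank} for these $J$ candidates gives
$\E H_k\le n(1/J+Jx)+O(1)$.

Changing one loss, or swapping two ranks in one order, changes $H_k$ by at
most 2. Revealing the $Jn$ ranks and the $n$ losses one at a time therefore
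gives a Doob martingale with increments bounded by 2. By Azuma's inequality,
$\Pr(H_k>\E H_k+xn)\le e^{-x^2n/(8J+8)}$, which permits a union bound over
$k$. A set satisfying \eqref{eq:stop} has at most $H_k+J\max_j\Delta_j/x$
rows. Hence $1-C(y)/n\le1/J+(J+1)x+o_P(1)$. Let $x\downarrow0$ and then
$J\to\infty$. The last claim follows from $N_\pi\ge C(y)$.
\end{proof}

\subsection{The labels that the best policy saves}
Define
\[
 W=K\Bigg(\frac{n\prod_{j\ne k}\Delta_j}{K!\,v^{d}}\Bigg)^{1/K},\qquad
 W_\infty=\frac{K}{(K!)^{1/K}(12v)^{d/(2K)}}\prod_{j=1}^dD_j^{1/K}.
\]
By Lemma~\ref{lem:rank}, $W/n^{(K+1)/(2K)}$ converges in law to $W_\infty$.

\begin{theorem}[Optimal saving]
\label{thm:acq}
Fix $K\ge2$. For every $\eta>0$,
\[
 \sup_\pi\Pr\big(n-N_\pi>(1+\eta)W\big)\to0,
\]
where $\pi$ ranges over exact policies. The policy of
Theorem~\ref{thm:main}(b) with $t=\log n$ has $(n-N_*)/W\to1$ in probability.
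Moreover,
\[
 \inf_\pi\E N_\pi=n-\big(\E W_\infty+o(1)\big)\,n^{(K+1)/(2K)} .
\]
\end{theorem}
For two candidates, $W=\sqrt{2n\Delta/v}$ and
$\E W_\infty=2\Gamma(3/4)\pi^{-1/2}(12v)^{-1/4}$. The exponent falls with $K$
because a row has small mean gains only if all $K$ of its ranks are close.

\begin{proof}
Put $\varepsilon=n^{-1/(2K)}$, so that $n\varepsilon^K=\sqrt n$ and
$n\varepsilon^d=n^{(K+1)/(2K)}$. The mean gains are
$\bar g_{jki}=h(u_{ji}-u_{ki})$, where $h(z)=q[z]_++(1-q)[-z]_+$.

\emph{The program at fixed slacks.} Fix $k$ and $\theta\in(0,\infty)^d$. Put
\[
 \Phi(\theta)=K\Big(\frac{\prod_j\theta_j}{K!\,v^d}\Big)^{1/K},\qquad
 \alpha_j=\frac{K\theta_j}{\Phi(\theta)},
\]
so that $\prod_j\alpha_j/(d!\,v^d)=\Phi(\theta)$. Consider the convex set
\[
 Q=\Big\{u\in[0,1]^K:\ \sum_{j\ne k}\frac{h(u_j-u_k)}{\varepsilon\alpha_j}\le1\Big\}.
\]
The map $h$ sends Lebesgue measure on $\mathbb R$ to $1/q+1/(1-q)=1/v$ times
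Lebesgue measure on $[0,\infty)$. Unless $u_k$ is within $O(\varepsilon)$ of
0 or 1, the section of $Q$ at $u_k$ is the full preimage of the simplex with
intercepts $\varepsilon\alpha_j$. At the other values of $u_k$ it is a subset
of that preimage. The simplex has volume $\varepsilon^d\prod_j\alpha_j/d!$
and centroid $(\varepsilon\alpha_j/K)_j$. Therefore
\[
 \operatorname{vol}Q=(1+O(\varepsilon))\,\Phi(\theta)\varepsilon^d,\qquad
 \int_Qh(u_j-u_k)\,du=(1+O(\varepsilon))\,\theta_j\varepsilon^K .
\]
Let $I=\{i:u_i\in Q\}$ and $s^I_j=\sum_{i\in I}\bar g_{jki}$. By
Lemma~\ref{lem:rank},
\[
 |I|=(1+o_P(1))\,\Phi(\theta)n\varepsilon^d,\qquad
 s_j^I=(1+o_P(1))\,\theta_j\sqrt n .
\]
The indicator of $I$ is optimal for the slacks $s^I$. Indeed, put
$\beta_i=\sum_j\bar g_{jki}/(\varepsilon\alpha_j)$, so that
$I=\{i:\beta_i\le1\}$. Every feasible $x$ has
\[
 |x|\le\sum_i\beta_ix_i+\sum_i[1-\beta_i]_+
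 \le\sum_{i\in I}\beta_i+\sum_{i\in I}(1-\beta_i)=|I| .
\]
Since $f_k$ is monotone and $f_k(cs)\le cf_k(s)$ for $c\ge1$, it follows that
$f_k(\theta\sqrt n)/(n\varepsilon^d)\to\Phi(\theta)$ in probability.

\emph{The realized slacks.} Each $f_k$ is monotone and $\Phi$ is continuous.
Comparison with a finite grid of values of $\theta$ makes the convergence
uniform on compact subsets of $(0,\infty)^d$, for all $k$ at once. We may thus
substitute the winner and its slacks, and obtain
\begin{equation}
 V(y)=(1+o_P(1))\,n\varepsilon^d\,\Phi\big((\Delta_j/\sqrt n)_{j\ne k}\big)
 =(1+o_P(1))\,W.\label{eq:VW}
\end{equation}

\emph{Policies.} Condition on the orders and apply Theorem~\ref{thm:main}
with $m=n$, $\delta=\min(q,1-q)$ and $t=\log n$. The error is
$O(\sqrt{n\log n})=o(n\varepsilon^d)$, and the failure probability is
$O(1/n)$, uniformly over orders and policies. Since $W_\infty>0$ almost
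surely, \eqref{eq:VW} gives the first two claims.

\emph{Expected cost.} A feasible $x$ has mass at most $\Delta_j/\varepsilon$
on the rows with $\bar g_{jki}>\varepsilon$. Hence
\[
 V(y)\le\frac{d\max_j\Delta_j}{\varepsilon}
 +\sum_{l=1}^K\#\{i:\bar g_{jli}\le\varepsilon\text{ for all }j\ne l\}.
\]
By Lemma~\ref{lem:rank}, each term has second moment
$O((n\varepsilon^d)^2)$. So $V(y)/(n\varepsilon^d)$ is uniformly integrable,
and its mean tends to $\E W_\infty$. Equation~\eqref{eq:mean} completes the
proof.
\end{proof}

Together, Theorems~\ref{thm:cert} and~\ref{thm:acq} show that hindsight is
worth a fraction $1/K$ of the pool: $(N_\pi-C(y))/n\to1/K$ in probability for
all exact policies.

\section{Using the program}
\label{sec:use}
\paragraph{Before labeling: forecast the budget.}
The law of $z_p(y)$ can be simulated from $p$ with one LP per draw. If one
candidate is clearly better on average, a single LP is enough. In the
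integer units of Section~\ref{sec:setting}, suppose that
$\E s_{jk}(y)\ge2n^2\gamma>0$ for all $j\ne k$. Then, with probability at
least $1-2Ke^{-t}$,
\[
 \big|V(y)-f_k\big((\E s_{jk}(y))_{j\ne k}\big)\big|\le\sqrt{2nt}/\gamma .
\]
To see this, note that $|b_{jki}|\le4n$. By Hoeffding's inequality, with the
stated probability every slack is within a factor $1\pm\eta$ of its mean,
where $\eta=\sqrt{2t/n}/\gamma$. If $\eta<1$, then $k$ wins and $f_k$ changes
by at most $\eta n$. If $\eta\ge1$, the bound is trivial. By
Theorem~\ref{thm:main}, the optimal cost is then known in advance up to
$O(\sqrt n)$ for fixed $K,\delta,\gamma$ and $t$.

\paragraph{During labeling: allow for unequal error probabilities.}
For $K=2$, the static range order of \citet{kuboyama2026} reads rows by
decreasing $|u_{1i}-u_{2i}|$. In the model of Section~\ref{sec:random}, take
$x=cn^{-1/4}$ with $c>0$ fixed. By Lemma~\ref{lem:rank}, there are
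$(2+o_P(1))nx$ rows with $|u_{1i}-u_{2i}|\le x$, and their total gain is
$(\frac12+o_P(1))nx^2$ for either winner. Both quantities are monotone in
$x$. By \eqref{eq:stop}, this order therefore saves
\[
 (1+o_P(1))\,2\sqrt{2n\Delta}=(1+o_P(1))\,2\sqrt{q(1-q)}\;W
\]
labels. Its saving is asymptotically optimal only at $q=1/2$. At $q=.1$ it
obtains 60\% of the optimal saving.

\section{Related work}
The closest work is \citet{kuboyama2026}. The problem, the stopping test,
the hindsight LP with its vertex rounding, and the independent-order model
all come from there. Theorem~\ref{thm:main} extends Theorem~2 of that paper.
Section~\ref{sec:random} sharpens the certificate and acquisition limits in
its Propositions~2 and~3. \citet{sui2026} and \citet{bui2026} compute
hindsight certificates for other exact selection problems, and give instances
on which no online rule attains them. For certificate complexity in general,
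see \citet{buhrman2002}.

Acquisition with known probabilities is a unit-cost case of stochastic
function evaluation. \citet{deshpande2014} give a 3-approximation for one
linear threshold function, which covers $K=2$. \citet{ghuge2021} give an
$O(h^2\log h)$-approximation for evaluating a function of $h$ halfspaces
together with a witness. \citet{hellerstein2024} obtain constant factors for
finding the winner of an election. These guarantees are multiplicative, hold
in expectation, and allow general costs and probabilities. They are stronger
than ours when the optimum is small. When the optimum is a constant fraction
of the pool and $K,\delta$ are fixed, Theorem~\ref{thm:main} gives ratio
$1+o(1)$. It also compares the two policies on the same labels.

Several tools are borrowed. Bounding adaptive policies by an LP with mean
sizes is standard in stochastic knapsack problems \citep{dean2008}.
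Stage~1 is a form of successive elimination \citep{evendar2006}. The
threshold sets of Section~\ref{sec:random} follow the approach to selection
under a sum constraint of \citet{coffman1987}; simplices play the same role
for random vectors in \citet{stanke2004}.

\section{Discussion}
One program describes both the evidence that a comparison needs and the cost
of collecting it. With realized gains it gives the minimum certificate. With
mean gains it gives the optimal adaptive cost, for arbitrary predictions and
ranks. Under independent orders, the two versions leave unread about $n/K$
labels and order $n^{1/2+1/(2K)}$ labels, respectively.

\paragraph{Limitations.}
The policy always returns the correct winner, but its cost guarantee needs
independent labels and correct probabilities. The error bound is
uninformative when $m/\delta$ is of order $n^2$, and one very small positive
$p_i$ can cause this. We have not optimized the constants, which are too
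large for pools of a few thousand rows, and we do not know the best
dependence on $K$. The results concern exact selection and do not cover a
risk tolerance. We report no experiments.

\end{document}
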